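\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{paralist}
\usepackage[linesnumbered,boxruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\pre}{\mathit{pred}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\W}{\mathcal{W}}

\title{The Price of Locality for the Longest Queue\\ in Saturated Torus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents circulate on the rings of an alternating directed torus with $n$ nodes, and a switch at each node divides its green time between two rings. While the network is saturated, the longest queue cannot fall below $\phi$, the largest average queue length of a conflict cycle, rounded up. We determine how fast a distributed algorithm can reach $\phi$ from a dense deployment, for instance one whose shortest queue is slightly more than three quarters of its longest. The answer depends on the amount $\eps$ gained in the rounding and on the largest excess $d$ of a conflict path over that average. A centralized scheduler needs at most $\lceil d/2\rceil$ rounds. We show that, for every multiple $\eps$ of $1/(2\sqrt n)$ with $d/\sqrt n\le\eps\le 1/2$, every deterministic algorithm whose information travels one link per round needs $d/(2\eps)-5/2$ rounds in the worst case, even with unbounded memory and messages. Next, we show that the leading constant is exact: a rule in which each switch compares its own four queues needs at most $d/(2\eps)+d$ rounds, with no memory, identifiers or messages. On every dense deployment the same rule reaches $\phi+1$ within four times the number of rounds that the best saturated schedule needs to reach $\phi$. We also show that greedy schedules can need $\Omega(n)$ rounds where one round suffices, and that deterministic memoryless switches that know only their two incoming queues cannot always reach and maintain $\phi$.
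\end{abstract}

\section{Introduction}

A switch that relieves one queue does so at the expense of others, and these effects spread through the network. Aliasgari, Englert and Morales-Ponce~\cite{AEM} study this phenomenon on a $\sqrt n\times\sqrt n$ torus whose agents travel forever along their rings. They show that the number of agents on certain closed paths, the conflict cycles, cannot change while every queue holds at least two agents. Hence, if $\rho$ is the largest average queue length of a conflict cycle, the longest queue stays at least $\phi=\lceil\rho\rceil$. To reach this value they give a centralized algorithm with a bound of $O(\sigma n)$ rounds, where $\sigma$ is the standard deviation of the initial queue lengths. They also give a local algorithm with a bound of $O(\sigma C_{max}^2)$ rounds, where $C_{max}$ is the length of a longest conflict cycle of maximum average. The local algorithm uses queues at distance two, unique identifiers and the decisions of the previous round.

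How far can the local algorithm be improved? We answer this question for dense deployments, those in which every conflict cycle of four links holds at least $3M+2$ agents, where $M$ is the longest initial queue. This condition serves only to guarantee the saturation that is assumed in~\cite{AEM}. Two parameters govern the answer. The \emph{gap} is $\eps=\phi-\rho$. The \emph{excess} $d$ is the largest amount by which the load of a conflict path exceeds $\rho$ times its length, rounded down.

Our main result (Corollary~\ref{cor:main}) concerns deterministic algorithms in which information travels one link per round. For every multiple $\eps$ of $1/(2\sqrt n)$ with $d/\sqrt n\le\eps\le1/2$, their optimal worst-case number of rounds $R^*$ satisfies
\[
\frac{d}{2\eps}-\frac52\;\le\;R^*\;\le\;\frac{d}{2\eps}+d .
\]
A centralized scheduler needs $\lceil d/2\rceil$ rounds in the worst case, so locality costs a factor of about $1/\eps$. The lower bound allows unbounded memory and messages, and versions of it hold for randomized algorithms and faster communication. The upper bound is attained by a memoryless rule in which a switch looks only at its four incident queues. Thus, in this range, memory, identifiers and messages to neighbors together save only a factor $1+O(\eps)$.

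The rule also competes with the centralized optimum on each individual dense deployment (Theorem~\ref{thm:local}). If some saturated schedule brings all queues down to $\lambda$ in $T$ rounds, the rule brings them to $\lambda+1$ in $4T$ rounds and to $\lambda$ in $4T+n$ rounds. It reaches $\phi$ in at most $4\sigma n$ rounds, which is the order that~\cite{AEM} obtains with central control.

Two further lower bounds complete the picture. The additive term $\Omega(n)$ is unavoidable for greedy schedules, even with global knowledge (Theorem~\ref{thm:greedy}). This class contains our rule and the local algorithm of~\cite{AEM}. Finally, a deterministic memoryless rule that does not know the average load cannot make do with the two incoming queues (Theorem~\ref{thm:two}).

\subsubsection*{Organization of the paper}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:flows} describes schedules by node potentials. The three lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:central} computes the centralized optimum, and Section~\ref{sec:local} analyzes the local rule. Section~\ref{sec:conclusion} lists open questions.

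\section{Model}\label{sec:model}

We use the model of~\cite{AEM}. Let $m\ge 8$ be even and $n=m^2$. The torus $G$ has nodes $v_{i,j}$ with $i,j\in\mathbb Z_m$. Horizontal ring $i$ consists of the links from $v_{i,j}$ to $v_{i,j+(-1)^i}$, and vertical ring $j$ of the links from $v_{i,j}$ to $v_{i-(-1)^j,j}$. The links before and after $e$ on its ring are $\pre(e)$ and $\suc(e)$. Distances between nodes ignore directions.

At round $r=0,1,\dots$, link $e$ holds a queue of $w_e(r)$ agents. The numbers $w_e=w_e(0)$ form the initial \emph{deployment}. Every ring holds $km$ agents, where $k$ is an integer. We write $M=\max_e w_e$ and $\sigma^2=\frac1{2n}\sum_e(w_e-k)^2$.

In round $r$ the switch at $v$ chooses a \emph{shift} $s_v(r)\in\{-1,0,1\}$. Its incoming horizontal link gets green time $1+s_v(r)$, and its incoming vertical link gets $1-s_v(r)$. If $g_e(r)$ denotes the green time of $e$, then
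\[
w_e(r+1)=w_e(r)-\min\bigl(g_e(r),w_e(r)\bigr)+\min\bigl(g_{\pre(e)}(r),w_{\pre(e)}(r)\bigr).
\]
A queue therefore changes by at most two in a round. The network is \emph{saturated} when every queue holds at least two agents, and a schedule is saturated if it keeps the network so.

\begin{definition}[Speed]
Let $c$ be a positive integer. A distributed algorithm has \emph{speed} $c$ if $s_v(r)$ is determined by $v$, $r$, the random bits, and the initial queues of the links that have an endpoint within distance $c(r+1)$ of $v$.
\end{definition}

Suppose that each switch reads its four queues and sends its neighbors arbitrary messages, which arrive in the next round, as the agents do. Every such algorithm has speed one, whatever memory and identifiers it uses. An algorithm that reads queues at a bounded distance, as in~\cite{AEM}, has bounded speed.

\medskip\noindent{\bf Problem Statement:}
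A schedule \emph{reaches level $\lambda$ in $t$ rounds} if $w_e(r)\le\lambda$ for all links $e$ and all $r\ge t$. Determine how many rounds a distributed algorithm needs to reach the conflict-cycle bound $\phi$. We do not consider the different problem of going below $\phi$ by emptying queues.

\section{Related Work}\label{sec:related}

The model, the conflict cycles and the bound $\phi$ are due to~\cite{AEM}. That paper proves no lower bound on the number of rounds, and it lists this number as an open problem. We know of no later work on its distributed complexity.

Adjusting node potentials so that the heaviest arc of a digraph equals the maximum cycle mean is classical; see \emph{Schneider} and \emph{Schneider}~\cite{SS91}. Sections~\ref{sec:flows} and~\ref{sec:central} apply this standard duality. The iteration of \emph{Osborne}~\cite{Osb} equalizes the heaviest incoming and outgoing arcs at one node at a time. \emph{Schulman} and \emph{Sinclair}~\cite{SS15} prove that a variant with one-sided operations balances a digraph approximately in $\tilde O(n^3)$ operations. Our rule is a synchronous version of their lowering operation, with steps of size one. We ask for less than balance at every node, but we need an exact integer level and a bound that does not grow with $n$.

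The closest analysis that we know comes from gradient clock synchronization. There a clock speeds up when, roughly, it lags behind some neighbor by more than it leads any other~\cite{LLW}. \emph{Lenzen}~\cite{Len} analyzes such rules under measurement offsets, using path potentials at integer and half-integer levels above the last level that has a negative cycle. We borrow this way of measuring progress. Those results concern undirected networks, and their guarantees lose a number of levels. In our problem the last level is the expensive one, and its cost is the subject of this paper.

On a single directed path our rule becomes local downhill forwarding, which \emph{Miller} and \emph{Patt-Shamir}~\cite{MP} study under adversarial arrivals. \emph{Feuilloley}, \emph{Hirvonen} and \emph{Suomela}~\cite{FHS} show that making adjacent loads differ by at most one takes $\Theta(L)$ rounds on paths and cycles with loads at most $L$. Like theirs, our distributed lower bound uses indistinguishability. Their target is a local optimum, whereas $\phi$ is a global quantity that the switches of our rule never learn.

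\section{Traffic Flows and Potentials}\label{sec:flows}

In this section we restate the conflict graph of~\cite{AEM} in a form that suits our proofs. The \emph{conflict digraph} $H$ is obtained from $G$ by reversing all vertical links. Its arcs are
\[
v_{i,j}\to v_{i,j+(-1)^i}\qquad\text{and}\qquad v_{i,j}\to v_{i+(-1)^j,j},
\]
and each arc keeps the queue of its link. Conflict paths and conflict cycles are the directed paths and cycles of $H$. From now on, arcs, walks and cycles are those of $H$, and walks may be empty. For a walk $P$, let $|P|$ be its number of arcs and $w(P)$ the sum of their initial queues, both counted with multiplicity.

Let $x_v(r)=\sum_{r'<r}s_v(r')$. In a saturated round the queue of a horizontal arc $(u,v)$ changes by $(1+s_u)-(1+s_v)$, and that of a vertical arc $(u,v)$ by $(1-s_v)-(1-s_u)$. Hence, if the network is saturated before round $r$,
\begin{equation}\label{eq:pot}
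w_{uv}(r)=w_{uv}+x_u(r)-x_v(r).
\end{equation}
The load of a path thus changes only through the shifts at its two ends, and the load of a cycle is constant.

\begin{definition}[Gap and excess]
Let $\rho=\max_C w(C)/|C|$, where $C$ ranges over the cycles, and let $\phi=\lceil\rho\rceil$. For real $\mu\ge\rho$ let
\[
D_\mu=\max_P\bigl(w(P)-\mu|P|\bigr),
\]
where $P$ ranges over the walks. The deployment has \emph{gap} $\phi-\rho$ and \emph{excess} $\lfloor D_\rho\rfloor$.
\end{definition}

Deleting a cycle from $P$ does not decrease $w(P)-\mu|P|$, so the maximum exists. Let $A^\mu_v$ be the same maximum over the walks that end at $v$, and call a walk that attains it \emph{optimal}. Then $0\le A^\mu_v\le D_\mu$, and
\begin{equation}\label{eq:A}
w_{uv}+A^\mu_u-A^\mu_v\le\mu\qquad\text{for every arc }(u,v).
\end{equation}
Prefixes of optimal walks are optimal, so equality holds in~\eqref{eq:A} along an optimal walk.

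A walk that alternates between horizontal and vertical arcs closes after four steps. We call these cycles \emph{squares}. Every arc lies on one square.

\begin{definition}[Dense deployment]
A deployment is \emph{dense} if every square holds at least $3M+2$ agents. We denote by $\W(d,\eps)$ the set of dense deployments with gap $\eps$ and excess at most $d$.
\end{definition}

For example, a deployment is dense if every queue holds at least $(3M+2)/4$ agents.

\begin{lemma}\label{lem:dense}
Let the deployment be dense. If the right-hand side of~\eqref{eq:pot} is at most $M$ for all arcs and rounds, then the schedule is saturated and~\eqref{eq:pot} always holds.
\end{lemma}

\begin{proof}
The four right-hand sides on a square add up to at least $3M+2$, so each of them is at least $2$. The lemma follows by induction on $r$.
\end{proof}

Finally, let $\inn_v(r)$ be the longer queue on the two arcs of $H$ that enter $v$, and $\out_v(r)$ the longer queue on the two arcs that leave $v$. Shift $+1$ relieves the entering arcs at the expense of the leaving ones, and shift $-1$ does the opposite.

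\section{Lower Bounds}\label{sec:lower}

The first two lower bounds plant a heavy cycle whose free places below level $\phi$ are evenly spread. Let $C=e_0,\dots,e_{L-1}$ be a simple cycle other than a ring, with $e_j=(u_j,u_{j+1})$ and indices modulo $L$. Give each $e_j$ a \emph{partner}, which is an arc of the same ring outside $C$. Partners need not be distinct. Let $d\ge1$ be an integer, and let $\eps\in[0,1)$ be a multiple of $1/L$. We read $d/0$ as $\infty$. A \emph{planted deployment} is built in three steps.

\begin{compactenum}
\item Put $k+K+\lfloor j\eps\rfloor-\lfloor(j+1)\eps\rfloor$ agents on each arc $e_j$.
\item Move at most $d$ agents in total from one arc of $C$ to other arcs of $C$.
\item Put $k$ agents on every arc outside $C$. Then, for each $j$, remove $w_{e_j}-k$ agents from the partner of $e_j$.
\end{compactenum}

\begin{lemma}\label{lem:plant}
Let the integer $K$ be large enough in terms of $n$ and $d$, and let $k$ be large enough in terms of $n$, $d$ and $K$. Then every planted deployment has $km$ agents on each ring, belongs to $\W(d,\eps)$, and has $\phi=k+K$. Moreover, up to round $n$ of any schedule, the network is saturated and every arc outside $C$ holds fewer than $\phi$ agents.
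\end{lemma}

\begin{proof}
Step 3 restores the ring totals. Take $K\ge d+2n+2$. Then $w_{e_j}\ge k$ for all $j$, so the arcs outside $C$ start with at most $k$ agents. They hold fewer than $k+K$ up to round $n$. The differences $w_e-k$ do not depend on $k$, so a large $k$ gives density, and saturation up to round $n$.

Let $\mu=k+K-\eps$, which is the average on $C$. After Step 1, a walk $P$ along $C$ from $u_a$ to $u_b$ has $w(P)-\mu|P|=\{b\eps\}-\{a\eps\}<1$, where braces denote fractional parts. If $P$ uses the donor arc of Step 2 exactly $p$ times, it uses every other arc at most $p+1$ times. Step 2 therefore adds at most $d$, and $w(P)-\mu|P|<d+1$.

An arc outside $C$ has $w_e-\mu<-(d+1)$. A walk with $p$ such arcs has at most $p+1$ segments along $C$. Hence $w(P)-\mu|P|<d+1$ for every walk. Since walks may repeat a cycle, no cycle has average above $\mu$. Thus $\rho=\mu$ and $D_\rho<d+1$.
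\end{proof}

The idea of the first bound is as follows. A surplus of $d$ agents may be hidden anywhere on $C$. After $t$ rounds, only the switches within distance $ct$ of it can have reacted. The other switches must therefore leave $d$ free places in every window of about $2ct$ arcs, but an average window has only about $2ct\eps$.

\begin{theorem}\label{thm:dist}
Let $d\ge1$ be an integer, let $\eps\in[0,1)$ be a multiple of $1/(2m)$, and let $0\le\delta<1/2$. Suppose that an algorithm of speed $c$ reaches $\phi$ in $t$ rounds with probability at least $1-\delta$ on each deployment in $\W(d,\eps)$. Then
\[
t\ge\frac{1}{2c}\left(\min\left(\frac{(1-2\delta)d}{\eps},\,m\right)-5\right).
\]
This holds even if the switches know $k$, $d$, $\eps$ and $\phi$.
\end{theorem}

\begin{proof}
Let $C$ be the staircase of length $2m$ with
\[
u_{4i}=v_{2i,2i},\quad u_{4i+1}=v_{2i,2i+1},\quad u_{4i+2}=v_{2i,2i+2},\quad u_{4i+3}=v_{2i+1,2i+2}.
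\]
Each arc of $C$ increases one coordinate by one. Among $p\le m-1$ consecutive arcs, at most $\lfloor p/2\rfloor+1\le m/2$ increase the same coordinate. Hence $u_a$ and $u_{a+p}$ are at distance exactly $p$ in the torus. Every $e_j$ has an endpoint at which $C$ turns. Let its partner be the other arc of its ring at that endpoint.

Let $W_*$ be the planted deployment in which Step 2 moves nothing. For $j\in\mathbb Z_{2m}$, let $W_j$ be the one in which Step 2 moves $d$ agents from $e_{j+m}$ to $e_j$. We use the same $K$ and $k$ throughout, and run the algorithm on all these deployments with the same random bits.

Put $b=ct+2$ and $\ell=2b+1=2ct+5$. If $\ell>m$ we are done, so assume $\ell\le m$. By Lemma~\ref{lem:plant}, equation~\eqref{eq:pot} holds at round $t$ in every run. Let $I_j$ be the path $e_{j-b},\dots,e_{j+b}$, and define
\[
S_j=\sum_{e\in I_j}\bigl(\phi-w_e(t)\bigr)\qquad\text{in the run on }W_*.
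\]
The load of $C$ is constant, and each arc of $C$ lies on $\ell$ of these paths. Therefore
\begin{equation}\label{eq:slack}
\sum_j S_j=2m\eps\ell .
\end{equation}

The two ends of $I_j$ are at distance at least $\min(b,m-b-1)=b$ from each of $u_j$, $u_{j+1}$, $u_{j+m}$ and $u_{j+m+1}$. The deployments $W_j$ and $W_*$ differ only on $e_j$, $e_{j+m}$ and their partners. All endpoints of these links are within distance one of those four nodes, and so at distance more than $ct$ from the ends of $I_j$. The ends of $I_j$ therefore choose the same shifts in both runs during rounds $0,\dots,t-1$. Since $I_j$ contains $e_j$ but not $e_{j+m}$, at round $t$ it holds exactly $d$ more agents in the run on $W_j$ than in the run on $W_*$. Thus success on $W_j$ implies $S_j\ge d$.

Success on $W_*$ implies $S_j\ge0$ for all $j$. By~\eqref{eq:slack}, there are always at most $2m\eps\ell/d$ indices $j$ for which the runs on $W_*$ and $W_j$ both succeed. The expected number of such indices is at least $2m(1-2\delta)$. Hence $\eps\ell\ge(1-2\delta)d$, and the theorem follows.
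\end{proof}

The cap of order $m$ is necessary, because messages can collect the whole deployment in $m$ rounds. For schedules that make only locally improving moves, the cost keeps growing up to order $n$.

\begin{definition}[Greedy schedule]
A schedule is \emph{greedy} if $s_v(r)=1$ only when $\inn_v(r)>\out_v(r)$, and $s_v(r)=-1$ only when $\out_v(r)>\inn_v(r)$.
\end{definition}

The local algorithm of~\cite{AEM} relieves a link only if its queue is strictly longer than both queues that the move harms. Its schedules are therefore greedy.

\begin{theorem}\label{thm:greedy}
Let $L=n-m$, let $d\ge1$ be an integer, and let $\eps\in[0,1)$ be a multiple of $1/L$. On some deployment in $\W(d,\eps)$, every greedy schedule needs at least $\frac14\bigl(\min(d/\eps,L)-1\bigr)$ rounds to reach $\phi$.
\end{theorem}

\begin{proof}
Let $C$ be the cycle of length $L$ that consists, for all even $i$, of the paths
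\[
v_{i,0}\to\dots\to v_{i,m-2}\to v_{i+1,m-2}\to\dots\to v_{i+1,0}\to v_{i+2,0}.
\]
Choose any partners. Let $t\ge0$ be the largest integer such that $p=4t+1<\min(d/\eps,L)$. After Step 1 the arcs $e_0,\dots,e_{p-1}$ have $\lfloor p\eps\rfloor\le d-1$ free places below $\phi$. In Step 2, fill these places from $e_p$, and move one more agent from $e_p$ to $e_{2t}$. Now $e_{2t}$ holds $\phi+1$ agents, and the other arcs among $e_0,\dots,e_{p-1}$ hold $\phi$.

Up to round $n$, a node whose two arcs on $C$ both hold $\phi$ agents has $\inn=\out=\phi$ by Lemma~\ref{lem:plant}. A greedy schedule gives it shift $0$. By~\eqref{eq:pot} and induction on $r$, we get $s_{u_i}(r)=0$ whenever
\[
r<i<2t-r\qquad\text{or}\qquad 2t+1+r<i<4t+1-r .
\]
In particular, $u_t$ and $u_{3t+1}$ use shift $0$ in all rounds $r<t$. At round $t$ the path from $u_t$ to $u_{3t+1}$ still holds $(2t+1)\phi+1$ agents on $2t+1$ arcs. So at least $t+1$ rounds are needed, and $4(t+1)+1\ge\min(d/\eps,L)$ by the choice of $t$.
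\end{proof}

For $d=1$ and $\eps=0$ this gives $(n-m-1)/4$ rounds, on a deployment where one round suffices by Theorem~\ref{thm:central}.

Our last lower bound concerns what a switch has to see. An \emph{incoming rule} assigns to each node $v$ a function $F_v$, and sets $s_v(r)=F_v(w_e(r),w_{e'}(r))$, where $e$ and $e'$ are the links of $G$ that enter $v$. The functions may depend on $v$ and $m$, but not on $k$. Serving the longer incoming queue is an example.

\begin{theorem}\label{thm:two}
Let $m$ be divisible by $4$. For every incoming rule there is a dense deployment on which, in infinitely many rounds, the longest queue is greater than $\phi$ and at least $k+(\phi-k)m/4$.
\end{theorem}

\begin{proof}
Color each integer $z\ge2$ with the vector $(F_v(z,z))_v$. By van der Waerden's theorem~\cite{vdW}, every finite coloring of these integers has monochromatic arithmetic progressions of every finite length. So there are integers $k$ and $\gamma\ge1$ such that the numbers $k+\gamma a$, for integers $|a|\le2m$, are at least $2$ and have the same color $s$. In particular $k\ge2m\gamma+2$.

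Suppose first that the vector $s$ is not constant. Start with $k$ agents on every link, so that $\phi=k$. By~\eqref{eq:pot}, each round with all queues equal is followed by one in which they are not. Hence some queue exceeds $k$ infinitely often, as required.

Suppose now that $s$ is constant. Let $\tau(j)=|j|-m/4$, where $j\in\mathbb Z_m$ is represented in $(-m/2,m/2]$. Then $\sum_j\tau(j)=0$ and $|\tau(j+1)-\tau(j)|=1$. Put $k+\gamma(-1)^i\tau(j)$ agents on both links of $G$ that enter $v_{i,j}$. Every ring holds $km$ agents. The queues range from $k-\gamma m/4$ to $k+\gamma m/4$, so the deployment is dense. All switches choose the same shift, and the queues never change.

It remains to show that $\phi\le k+\gamma$. Since $\tau$ sums to zero, there is a function $Q$ on $\mathbb Z_m$ with $Q(j+1)-Q(j)=\frac12(\tau(j)+\tau(j+1))$. Give $v_{i,j}$ the potential $X=\gamma\bigl(Q(j)-\frac12(-1)^i\tau(j)\bigr)$. Substitution shows that $w_{uv}+X_u-X_v$ equals $k$ on vertical arcs, and $k+\gamma(\tau(j+1)-\tau(j))$ on horizontal arcs between columns $j$ and $j+1$. Summing around a cycle gives $\rho\le k+\gamma$. As $m\ge8$, the theorem follows.
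\end{proof}

\section{Minimizing the Longest Queue with Global Knowledge}\label{sec:central}

In this section we compute the benchmark for the local algorithm. For an integer $\lambda\ge\phi$, let $T_\lambda$ be the least number of rounds in which a saturated schedule reaches level $\lambda$.

\begin{theorem}\label{thm:central}
For a dense deployment and an integer $\lambda\ge\phi$, we have $T_\lambda=\lceil D_\lambda/2\rceil$. In particular, $T_\phi\le\lceil d/2\rceil$ on $\W(d,\eps)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:pot}, the load of a walk falls by at most two per round. Hence $T_\lambda\ge D_\lambda/2$.

If $\lambda\ge M$, then $T_\lambda=D_\lambda=0$. Otherwise take $x_v(r)=\min(A^\lambda_v,2r)-r$, whose increments lie in $\{-1,0,1\}$. The difference $x_u(r)-x_v(r)$ lies between $0$ and $A^\lambda_u-A^\lambda_v$, and it equals the latter when $2r\ge D_\lambda$. By~\eqref{eq:A}, the right-hand side of~\eqref{eq:pot} is always at most $M$, and at most $\lambda$ when $2r\ge D_\lambda$. Lemma~\ref{lem:dense} shows that the schedule is saturated. Finally, $D_\phi$ is an integer and $D_\phi\le D_\rho<d+1$.
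\end{proof}

\section{Local Algorithm}\label{sec:local}

We now match the lower bounds. In Algorithm~\ref{alg:local} a switch chooses shift $1$ if $\inn_v(r)>\out_v(r)$, and shift $0$ otherwise. It never uses shift $-1$. Consequently no queue grows by two in a round, and no identifiers are needed to break ties.

\begin{algorithm}[ht!]
\caption{One-sided rule (each switch, in each round)}
\label{alg:local}
Let $e$ be the incoming horizontal link and $e'$ the incoming vertical link\;
\eIf{$\max(w_e,w_{\suc(e')})>\max(w_{\suc(e)},w_{e'})$}
{$g_e\gets2$; $g_{e'}\gets0$\;}
{$g_e\gets1$; $g_{e'}\gets1$\;}
\end{algorithm}

In the next three lemmas we let the queues evolve by~\eqref{eq:pot}. We verify afterwards that this is the true evolution. Note that $x_v(r)$ is a nonnegative integer and is nondecreasing in $r$.

Fix an integer $\lambda\ge\phi$ and write $A_v=A^\lambda_v$. Let $h_v$ be the length of a shortest optimal walk to $v$. Such a walk is a simple path, so $h_v<n$. We say that $v$ is \emph{settled} at round $r$ if $x_v(r)\ge A_v$. A settled node remains settled. It may go on shifting for the sake of shorter queues, and the first lemma shows that this does no harm.

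\begin{lemma}\label{lem:safe}
If $v$ is settled at round $r$, then $\inn_v(r)\le\lambda$.
\end{lemma}

\begin{proof}
Let $X_v(r)=\max(x_v(r),A_v)$. We claim that
\begin{equation}\label{eq:X}
w_{uv}+X_u(r)-X_v(r)\le\lambda\qquad\text{for every arc }(u,v).
\end{equation}
This implies the lemma at round $r$, because $x_u\le X_u$, and $x_v=X_v$ when $v$ is settled.

For $r=0$ the claim is~\eqref{eq:A}. Assume it at round $r$. The left-hand side grows by at most one, and only if $X_u$ grows. In that case $u$ is settled at round $r$ and $s_u(r)=1$, so $\out_u(r)<\inn_u(r)\le\lambda$. Then $w_{uv}+X_u(r)-X_v(r)\le w_{uv}(r)\le\lambda-1$. Hence~\eqref{eq:X} holds at round $r+1$.
\end{proof}

We bound the settling time of $v$ in two ways. The first bound follows the surplus agents as they move forward in $H$, and it increases with $h_v$. The second follows the free places as they move backward, and it decreases with $h_v$. Their average does not depend on $h_v$.

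\begin{lemma}\label{lem:forward}
If $v$ is not settled at round $r$, then $r\le2D_\lambda-2+h_v$.
\end{lemma}

\begin{proof}
For a walk $P$ from $v$ to a node $z$, define
\[
\Psi(P,r)=A_v+w(P)-\left(\lambda+\tfrac12\right)|P|-x_z(r).
\]
By~\eqref{eq:pot}, appending an arc $e$ to $P$ adds $w_e(r)-\lambda-\frac12$ to $\Psi(P,r)$. We prove by induction on $r$ that
\begin{equation}\label{eq:psi}
\Psi(P,r)\le D_\lambda+\frac{h_v-r}{2}
\end{equation}
for every node $v$ that is not settled at round $r$ and every walk $P$ from $v$. The lemma follows by taking the empty walk, for which $\Psi=A_v-x_v(r)\ge1$.

For $r=0$, prefixing $P$ with an optimal walk to $v$ shows that $A_v+w(P)-\lambda|P|\le D_\lambda$. Now let $v$ be unsettled at round $r+1$, and hence at round $r$. If $s_z(r)=1$, then $\Psi(P,r+1)=\Psi(P,r)-1$ and we are done. Otherwise $\Psi(P,r+1)=\Psi(P,r)$ and $\inn_z(r)\le\out_z(r)$. Three cases cover all possibilities.

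\begin{compactitem}
\item $\out_z(r)\ge\lambda+1$. Extend $P$ by an arc with this queue length to obtain $P'$. Then $\Psi(P,r)\le\Psi(P',r)-\frac12$, and we apply the inductive hypothesis to $P'$.

\item $\inn_z(r)\le\lambda$ and $P$ is not empty. Delete the last arc of $P$ to obtain $P'$. Again $\Psi(P,r)\le\Psi(P',r)-\frac12$, and we apply the hypothesis to $P'$.

\item $\inn_z(r)\le\lambda$ and $P$ is empty, so $z=v$. Since $A_v>0$, a shortest optimal walk to $v$ has a last arc $(u,v)$, and $h_u\le h_v-1$. Equality in~\eqref{eq:A} gives
\[
\lambda\ge w_{uv}(r)=\lambda+\bigl(A_v-x_v(r)\bigr)-\bigl(A_u-x_u(r)\bigr).
\]
Thus $u$ is not settled at round $r$. The hypothesis for the empty walk at $u$ yields
\[
\Psi(P,r)=A_v-x_v(r)\le A_u-x_u(r)\le D_\lambda+\frac{h_v-1-r}{2}.
\]
\end{compactitem}
In each case~\eqref{eq:psi} holds at round $r+1$.
\end{proof}

\begin{lemma}\label{lem:backward}
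Let $0<\eta\le1/2$ and suppose that $\mu=\lambda-\eta\ge\rho$. If $v$ is not settled at round $r$, then $r\le(D_\mu-1)/\eta-h_v$.
\end{lemma}

\begin{proof}
Let $q_v(r)=A^\mu_v-x_v(r)$ and $B_r=\max(0,D_\mu-\eta r)$. We show by induction that $q_v(r)\le B_r$ for all nodes $v$. This is clear for $r=0$. Since $q_v$ never increases, in the inductive step we need only consider a node with $q_v(r)>B_{r+1}$. Such a node has $A^\mu_v>0$, and $q_v(r)>B_r-\eta\ge q_u(r)-\eta$ for every node $u$.

For the last arc $(u,v)$ of a walk that attains $A^\mu_v$, equality in~\eqref{eq:A} gives
\[
w_{uv}(r)=\mu+q_v(r)-q_u(r)>\mu-\eta\ge\lambda-1 .
\]
For every arc $(v,z)$, inequality~\eqref{eq:A} gives
\[
w_{vz}(r)\le\mu+q_z(r)-q_v(r)<\mu+\eta=\lambda .
\]
Queue lengths are integers, so $\inn_v(r)\ge\lambda>\out_v(r)$. Hence $s_v(r)=1$ and $q_v(r+1)\le B_r-1\le B_{r+1}$. This completes the induction.

A walk of length $h_v$ that attains $A_v$ shows that $A^\mu_v\ge A_v+\eta h_v$. If $v$ is not settled at round $r$, then $B_r\ge q_v(r)\ge1+\eta h_v$. So $B_r$ is positive, and $D_\mu-\eta r\ge1+\eta h_v$.
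\end{proof}

\begin{theorem}\label{thm:local}
Run Algorithm~\ref{alg:local} on a deployment in $\W(d,\eps)$. The network stays saturated, and the number of rounds $R_\lambda$ needed to reach level $\lambda$ satisfies the following bounds.
\begin{compactenum}[(a)]
\item If $\eps>0$, then $R_\phi\le d/(2\eta)+d$, where $\eta=\min(\eps,1/2)$.
\item $R_{\lambda+1}\le4T_\lambda$ for every integer $\lambda\ge\phi$.
\item $R_\lambda\le4T_\lambda+n$ for every integer $\lambda\ge\phi$.
\item $R_\phi\le4\sigma n$.
\end{compactenum}
\end{theorem}

\begin{proof}
At level $\lambda=M$ all $A_v$ are zero, and all nodes are settled from the start. By Lemmas~\ref{lem:safe} and~\ref{lem:dense}, the network stays saturated and~\eqref{eq:pot} is its true evolution. By Lemma~\ref{lem:safe}, a level is reached once all nodes are settled for it. Each bound is trivial if this happens at round $0$. Otherwise, let $r$ be the last round at which some node $v$ is unsettled for the level in question. It exists by Lemma~\ref{lem:forward}, and it suffices to bound $r+1$.

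(a) Take $\lambda=\phi$ and $\mu=\phi-\eta$. Then $D_\phi\le d$ and $D_\mu<d+1$. Adding the bounds of Lemmas~\ref{lem:forward} and~\ref{lem:backward} gives $2r<d/\eta+2d-2$.

(b) Lemma~\ref{lem:backward}, at level $\lambda+1$ and with $\eta=1/2$, gives $r\le2D_{\lambda+1/2}-2\le2D_\lambda-2$. By Theorem~\ref{thm:central}, $2D_\lambda\le4T_\lambda$.

(c) Apply Lemma~\ref{lem:forward} with $h_v<n$ and $2D_\lambda\le4T_\lambda$.

(d) Take $\lambda=\phi$. By the Cauchy--Schwarz inequality, every simple path $P$ satisfies
\[
w(P)-k|P|\le\sum_e\max(w_e-k,0)=\frac12\sum_e|w_e-k|\le\sigma n .
\]
Rings are cycles, so $\phi\ge k$ and $D_\phi\le\sigma n$. If $\phi\ge k+1$, a shortest optimal walk $P$ to $v$ has $h_v=|P|\le w(P)-k|P|\le\sigma n$. If $\phi=k$, summing~\eqref{eq:A} around the rings shows that it is an equality on every arc. Then every walk that starts at a node $u$ with $A_u=0$ is optimal, and the first node of any optimal walk is such a node. Following one horizontal and one vertical ring from $u$ gives $h_v\le2m$. Since $v$ is unsettled, at least two queues differ from $k$, so $\sigma n\ge m$. In both cases $h_v\le2\sigma n$, and Lemma~\ref{lem:forward} gives the bound.
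\end{proof}

\begin{corollary}\label{cor:main}
Let $d\ge1$ be an integer, and let $\eps\in[0,1/2]$ be a multiple of $1/(2\sqrt n)$. Let $R^*$ be the least number of rounds in which a deterministic algorithm of speed one reaches $\phi$ on all of $\W(d,\eps)$. Then $R^*=\Theta\bigl(d+\min(d/\eps,\sqrt n)\bigr)$. If $\eps\ge d/\sqrt n$, then
\[
\frac{d}{2\eps}-\frac52\le R^*\le\frac{d}{2\eps}+d,
\]
and Algorithm~\ref{alg:local} achieves the upper bound.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:dist} gives $R^*\ge\frac12\min(d/\eps,m)-\frac52$. The deployment $W_0$ in its proof has a queue of length $\phi+d$, so also $R^*\ge d/2$. Theorem~\ref{thm:local}(a) gives $R^*\le d/(2\eps)+d$ for $\eps>0$. Finally, the switches can use shift $0$ for $m$ rounds while they collect the deployment, and then follow Theorem~\ref{thm:central}. This gives $R^*\le m+\lceil d/2\rceil$.
\end{proof}

\begin{remark}
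In Theorem~\ref{thm:local}, density is used only to guarantee saturation. The bounds hold, with $\lceil D_\lambda/2\rceil$ in place of $T_\lambda$, on every run that stays saturated.
\end{remark}

\begin{remark}
If $\eps>0$ and $C$ is any cycle of maximum average, then $\eps\ge1/|C|$, and so $R_\phi\le d(|C|/2+1)$. Comparing this with the bound $O(\sigma C_{max}^2)$ of~\cite{AEM} requires care, because that bound cannot hold as stated. Put $k+4\Delta$ agents on one link, $k-4\Delta$ on its successor and $k$ on all others, with $k$ large. The only simple cycle of maximum average is a square, $\phi=k+\Delta$ and $\sigma=4\Delta/\sqrt n$. Yet every schedule needs at least $3\Delta/2=3\sigma\sqrt n/8$ rounds. The proof in~\cite{AEM} takes $C_{max}$ to be the length of the longest conflict cycle of any average. With that reading the bound is $O(\sigma n^2)$, and Theorem~\ref{thm:local}(d) improves it by a factor of $n$.
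\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the number of rounds that distributed algorithms need to reach the conflict-cycle bound from dense deployments. The cost of locality comes from the last unit of queue length, and it is governed by the rounding gap. When $d/\sqrt n\le\eps\le1/2$, a comparison of four queues is optimal up to a factor $1+O(\eps)$ among deterministic algorithms of speed one.

Two questions remain open. For very small gaps, messages achieve $O(d+\sqrt n)$ rounds while greedy schedules can need $\Omega(n)$. We do not know whether a memoryless rule that is not greedy can close this difference. We also do not know what local algorithms can achieve when the deployment is not dense, so that a switch must protect short queues from running empty while it relieves long ones.

\end{document}
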